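# On the Generalization of Stochastic Gradient Descent after Early Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods train with an aggressive optimizer and then switch to plain stochastic gradient descent (SGD). The basic example is SGD with early momentum (SGDEM), whose original generalization guarantee requires the switch to occur within the first epoch. In this work, we determine the worst-case excess true risk of hybrid methods at every switching time, for smooth Lipschitz convex losses on a bounded domain. Suppose that an arbitrary first phase leaves $m$ of the $n$ examples unread, and that the final step-sizes have sum $\tau$ and sum of squares at most one. Then the worst-case risk is of order

$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{n}{m\tau}+\frac{\tau}{n\sqrt m}\Big\}.$$

We then show that projected heavy-ball with any momentum in $(1/3,1)$ is a worst possible first phase. With step-size $1/\sqrt n$, after $k\le\frac13\ln n$ epochs of momentum, order $e^k$ epochs of SGD are necessary and sufficient to recover the optimal rate. After $\ln n$ epochs of momentum, no amount of SGD restores generalization. The upper bound rests on a new stability inequality, which also extends the optimal guarantee for plain SGD from a constant number of epochs to $\sqrt n$ epochs.

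**Keywords:** early momentum, hybrid methods, on-average stability, true risk, stochastic convex optimization

## 1 Introduction

Training often starts with a fast optimizer and ends with plain SGD. Keskar and Socher (2017) observed that switching from Adam to SGD improves test performance. Ramezani-Kebrya et al. (2024) introduced SGDEM, which uses heavy-ball momentum only in the first $t_d$ steps, and raised the question of why such hybrids generalize.

Their stability bound covers nonconvex losses, but it vanishes only when $t_d=o(n)$. Their experiments use momentum for many epochs. They also point out the main difficulty: two runs on neighboring datasets may be far apart at the switch, so the stability of SGD does not transfer to the hybrid. It has remained open how late the switch may come, and whether SGD can repair the damage done before it.

We answer both questions for convex losses. The answer is governed by the number of examples that the first phase has not read. SGD does not know which examples these are, and they may be a vanishing fraction of the dataset. They nevertheless pull it back to a solution that generalizes.

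### 1.1 Main Contributions

Write

$$\Psi=\min\Big\{1,\ \frac1{\sqrt n}+\frac{n}{m\tau}+\frac{\tau}{n\sqrt m}\Big\}. \tag{1.1}$$

The three terms are the statistical error, the damage not yet repaired, and the overfitting caused by the final phase itself.

In Section 3, we prove that every hybrid method has excess true risk $O(\Psi)$, whatever its first phase does, under a mild condition on the final step-sizes. We prove a matching lower bound when their squares sum to at most one. The best such final phase has worst-case risk of order $n^{-1/2}+\min\{1,m^{-3/4}\}$.

The case $m=n$ is plain SGD. There the standard generalization term $\tau/n$ improves to $n^{-1/2}+\tau/n^{3/2}$.

In Section 4, we show that SGDEM itself attains the lower bounds. Sampling with replacement leaves $m\approx ne^{-k}$ examples unread after $k$ epochs. Each additional epoch of momentum therefore multiplies the required length of the final phase by about $e$, and recovery becomes impossible at $k=\ln n$.

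### 1.2 Related Work

Hardt et al. (2016) bound the uniform stability of SGD on smooth convex losses by $O(\tau/n)$. Their nonconvex analysis uses the fact that an example has no influence before it is drawn. Lei and Ying (2020) introduce on-average model stability and obtain a mean-square bound with leading term $\tau^2/n^2$. We use their method for converting such a bound into a risk bound. Zhang et al. (2023) prove lower bounds for smooth losses on unbounded domains.

For momentum, Attia and Koren (2021) show that Nesterov's method can be exponentially unstable. Lei et al. (2026) prove that *unprojected* SGD with momentum and small step-sizes obeys the Lei–Ying bound up to factors depending on the momentum. Our Section 4 concerns the projected update. The constant $1/3$ is familiar from the inertial proximal method of Alvarez and Attouch (2001).

For nonsmooth convex losses, Vansover-Hager et al. (2025) show that SGD with replacement can overfit after $O(n\log n)$ steps, by a coupon-collector argument. They leave the population risk of multi-pass SGD in the smooth case open. Burla and Livni (2026) construct a Lipschitz convex problem on which all sufficiently accurate empirical minimizers overfit, and deduce that gradient descent can overfit at $\tau\asymp n^{3/2}$. This is the closest precedent for our Example 2.

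Example 1 adapts the bad empirical minimizers of Shalev-Shwartz et al. (2010). Storing past examples in the iterate is a device used by Livni (2024). The Bregman decomposition at the population minimizer appears in Carmon et al. (2024).

**Notation:** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $v_+$ is the coordinatewise positive part. We write $e_j$ for standard basis vectors over any finite index set. The constants $c,C>0$ may change between lines. They are absolute in Section 3 and depend only on the momentum in Section 4.

## 2 Problem and Assumptions

### 2.1 True Risk and Generalization Error

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. The true and empirical risks are $R(w)=\mathbb E_z\ell(w;z)$ and $R_S(w)=\frac1n\sum_i\ell(w;z_i)$. Let $w^*$ minimize $R$ over the parameter space $\Omega$. The excess true risk and the generalization error of an output $\hat w$ are

$$\mathcal E=\mathbb E R(\hat w)-R(w^*),\qquad \epsilon_g=\mathbb E[R(\hat w)-R_S(\hat w)].$$

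### 2.2 SGDEM and Hybrid Methods

Let $\mathbf P$ be the projection onto $\Omega$, and let the indices $i_t$ be independent and uniform on $[n]$. Starting from $w_{-1}=w_0$, projected SGDEM iterates

$$w_{t+1}=\mathbf P\big(w_t+\mu\mathbb 1(t<t_d)(w_t-w_{t-1})-\alpha_t\nabla\ell(w_t;z_{i_t})\big). \tag{SGDEM}$$

**Definition 1.** A *hybrid method* has two phases.

* The first phase draws a set $U\subseteq[n]$ of unread indices and a random seed, jointly independent of $S$. It returns $w_{t_d}\in\Omega$, an arbitrary measurable function of $U$, the seed and $(z_i)_{i\notin U}$. We put $m=\mathbb E|U|$ and require $\operatorname{Var}|U|\le m$.
* The final phase runs $w_{t+1}=\mathbf P(w_t-\alpha_t\nabla\ell(w_t;z_{i_t}))$ for $t_d\le t<T$, with fresh uniform indices and deterministic step-sizes.

With sums taken over the final phase, we write

$$\tau=\sum\alpha_t,\qquad \nu=\sum\alpha_t^2,\qquad \hat w=\frac1\tau\sum\alpha_tw_t .$$

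Any optimizer that draws $t_d$ examples with replacement is a valid first phase, with $m=n(1-1/n)^{t_d}$. The variance condition holds because the events $\{i\in U\}$ are pairwise negatively correlated. This covers SGDEM and a switch from Adam at a fixed time. A first phase of any length that withholds $m$ fixed examples is also valid. When $m=0$, we read $1/m$ as $\infty$.

### 2.3 Assumptions on Loss Function

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each $\ell(\cdot;z)$ is convex and $\beta$-smooth on $\mathbb R^d$, with gradient norm at most $L$ on $\Omega$. The final step-sizes satisfy $0<\alpha_t\le1/\beta$.

A problem is *normalized* if $L=\beta=D=1$. The dimension is unrestricted. Replacing $(\Omega,\ell)$ by $(\Omega/C,\ \ell(C\,\cdot)/C^2)$ divides the iterates, $L$ and $D$ by $C$, preserves $\beta$, and divides risks by $C^2$. For lower bounds, it therefore suffices to have $\beta\le1$ and bounded $L,D$.

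We use the standard SGD inequality. Conditionally on $S$ and the first phase, for every $p\in\Omega$ and $t\ge t_d$,

$$\mathbb E\|w_t-p\|^2+2\sum_{j=t_d}^{t-1}\alpha_j\,\mathbb E[R_S(w_j)-R_S(p)]\le\|w_{t_d}-p\|^2+L^2\nu. \tag{2.1}$$

It follows by expanding one step and using convexity and the nonexpansiveness of $\mathbf P$.

## 3 Arbitrary First Phase

We first show that the final phase can be too short or too long. We then prove that these are the only obstructions beyond the statistical error.

### 3.1 Lower Bounds for Hybrid Methods

In the examples, $z$ is uniform on $[N]$. The integer $N$ is chosen last, and $o(1)$ refers to $N\to\infty$. The training examples are distinct with probability $1-o(1)$, in which case we regard $S$ as a subset of $[N]$. Let

$$\Sigma=\operatorname{conv}\big(\{0\}\cup\{e_V:V\subseteq[N]\}\big).$$

**Example 1.** For $\eta\in(0,\frac12]$ and $\rho\in(0,1]$, let $\Omega=\Sigma$ and take the loss

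$$h(u;z)=\frac\eta2\,\mathbb 1(z\le\rho N)\sum_{V\not\ni z}u_V^2 .$$

**Theorem 1.** *For every $n$, every law of $U$ and every final phase, there are a normalized problem and a first phase with that law such that*

$$\mathcal E\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac1m+\frac n{m\tau}\Big\}. \tag{3.1}$$

*Proof.* It suffices to obtain each term, truncated at one, on a separate problem. The first is the classical two-point bound: for the loss $wz$ with $w\in[0,1]$ and $z\in\{\pm1\}$, every algorithm has $\mathcal E\ge c/\sqrt n$ under some distribution (Nemirovski and Yudin, 1983).

For the other terms, use Example 1 and let the first phase return $e_V$, where $V=\{z_i:i\notin U\}$. Put

$$\chi_t=\mathbb 1(z_{i_t}\notin V,\ z_{i_t}\le\rho N),\qquad\text{so that}\qquad \mathbb E\chi_t\le\rho m/n. \tag{3.2}$$

Step $t$ multiplies the iterate by $1-\alpha_t\eta\chi_t$. Hence $\hat u_V\ge1-X$, where $X=\eta\sum\alpha_t\chi_t$. Consider two choices.

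* If $\rho=1$ and $\eta=\min\{\frac12,\frac n{8m\tau}\}$, then $\Pr(X>\frac12)\le\frac14$ by Markov's inequality.
* If $\eta=\frac12$ and $\rho=\frac1{4\max\{m,1\}}$, then with probability at least $\frac34$ no unread example is at most $\rho N$, and so $X=0$.

In both cases, $R(\hat u)\ge\eta(\rho-o(1))/8$ with probability at least $\frac34$, whereas $\min R=0$. ∎

The second example uses a block of parameters that records what the first phase has read. We define this block abstractly, because in Section 4 momentum will write the record.

**Definition 2.** A *tag* consists of a polytope $\Omega_1$, a linear map $\Lambda$, and a loss $f(a;z)$ linear in $a$, such that

$$\|\Lambda\|\le\tfrac1{50},\qquad 0\in\Lambda\Omega_1\subseteq\Sigma,\qquad \|\nabla f\|\le1,\qquad |\mathbb E_zf(a;z)|\le\tfrac1N\ \text{ on }\Omega_1 .$$

**Example 2.** Fix a tag, $m>0$, $\kappa\in(0,\frac18]$, and $\vartheta>0$ with $\vartheta^2=\min\{1,\frac{\tau}{120n\sqrt m}\}$. For $F\subseteq[N]$, define the unit vector $\phi(F)=\bigotimes_{z\in[N]}\phi_z$, where

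$$\phi_z=(1,0)\ \text{ if }z\in F,\qquad \phi_z=\big(\sqrt{1-\vartheta^2},\ \vartheta\big)\ \text{ otherwise}.$$

Let $\Pi_z$ project the $z$-th tensor factor onto $(0,1)$. Let $\Omega_2$ be the convex hull of $0$ and the points

$$b_{V,A}=\Big(e_V,\ \frac{\sqrt m}{|A|}\sum_{z\in A}e_z,\ \phi(V\cup A)\Big),$$

where $V,A\subseteq[N]$ are disjoint, $|V|+|A|=n$ and $m/2\le|A|\le2m$. For $w=(a,u,x,y)\in\Omega_1\times\Omega_2$, put

$$\ell(w;z)=f(a;z)+\frac\kappa2\|(\Lambda a-u)_+\|^2-x_z+\frac14\|\Pi_zy\|^2. \tag{3.3}$$

This loss is convex and $1$-smooth, with gradient norm at most $2$ on the domain. The generators of $\Omega_2$ are nonnegative and have squared norm at most $4$, so its squared diameter is at most $8$.

**Lemma 2.** *In Example 2, let $\nu\le1$ and $\kappa\tau\ge1200$. Condition on a sample of distinct examples and on a first phase whose output $a_{t_d}$ satisfies:*

1. *$\Lambda a_{t_d}=e_V$ for some $V\subseteq S$ with $m/2\le|S\setminus V|\le2m$;*
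2. *$a_{t_d}$ minimizes $\frac1n\sum_if(\cdot;z_i)$ over $\Omega_1$.*

*Then, for large $N$, the conditional excess true risk is at least $\vartheta^2/10$.*

*Proof.* The point $p=(a_{t_d},b_{V,S\setminus V})$ minimizes the empirical average of each of the four terms in (3.3). By (2.1) and convexity,

$$\mathbb E\|\hat w-p\|^2\le12,\qquad \mathbb E[R_S(\hat w)-R_S(p)]\le6/\tau .$$

The first bound gives $\mathbb E(\Lambda\hat a)_V\ge0.9$. The second gives $\mathbb E\|(\Lambda\hat a-\hat u)_+\|^2\le12/(\kappa\tau)\le0.01$. Hence $\mathbb E\hat u_V\ge0.8$. The second bound also gives $\mathbb E\Gamma(\hat x)\le6/\tau$, where

$$\Gamma(x)=\frac{\sqrt m}n-\frac1n\sum_{z\in S}x_z .$$

Now take any $(u,x,y)\in\Omega_2$, written as a convex combination with weight $\pi_{V',A}$ on $b_{V',A}$. Then

$$\sum_A\pi_{V,A}=u_V,\qquad \sum_A\pi_{V,A}|A\setminus S|\le2n\sqrt m\,\Gamma(x).$$

For $z\notin S$, we have $\|\Pi_z\phi(S)\|=\vartheta$. The sets $V\cup A$ and $S$ differ in $2|A\setminus S|$ elements. Thus, for $z\notin S\cup A$,

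$$\langle\phi(V\cup A),\Pi_z\phi(S)\rangle=\vartheta^2(1-\vartheta^2)^{|A\setminus S|}.$$

Every other $\phi(F)$ has a nonnegative inner product with $\Pi_z\phi(S)$. The Cauchy–Schwarz and Bernoulli inequalities give

$$\mathbb E_z\|\Pi_zy\|\ge\Big(1-\frac{2n}N\Big)\vartheta\sum_A\pi_{V,A}(1-\vartheta^2)^{|A\setminus S|}\ge\Big(1-\frac{2n}N\Big)\vartheta\big(u_V-2\vartheta^2n\sqrt m\,\Gamma(x)\big).$$

At $\hat w$, the last parenthesis has expectation at least $0.8-0.1$. By Jensen's inequality, the fourth term of (3.3) contributes at least $(0.49-o(1))\vartheta^2/4$ to $\mathbb ER(\hat w)$.

The second term is nonnegative, and the population averages of the two linear terms are $o(1)$ uniformly. Finally, $R(a,0,0,0)=o(1)$ when $\Lambda a=0$, so $R(w^*)\le o(1)$. ∎

**Theorem 3.** *In the setting of Theorem 1, if $\nu\le1$, then there are a normalized problem and a first phase such that*

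$$\mathcal E\ge c\min\Big\{1,\ \frac\tau{n\sqrt m}\Big\}. \tag{3.4}$$

*Proof.* If $m<16$ or $\tau\le C\sqrt n$, then (3.1) implies (3.4), since $2/\sqrt{nm}\le1/n+1/m$.

Otherwise, use Example 2 with $\Omega_1=50\Sigma$, $\Lambda=I/50$, $f=0$ and $\kappa=\frac18$. Let the first phase return $(50e_V,0,0,0)$, where $V=\{z_i:i\notin U\}$. By Chebyshev's inequality, $m/2\le|U|\le2m$ with probability at least $1-4/m\ge\frac34$. Lemma 2 completes the proof. ∎

### 3.2 Generalization Analysis of Hybrid Methods

In the next two theorems, $U$ is a fixed set of $m\ge1$ indices. For $i\in U$, a superscript $i$ denotes the same quantity computed after replacing $z_i$ by an independent copy, with all algorithmic randomness unchanged. In particular, $w^i_{t_d}=w_{t_d}$.

The usual stability analysis charges each replaced example separately. We sum over the examples first. Their contributions are nearly orthogonal, and the contraction supplied by the unchanged examples pays for the departure from orthogonality.

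**Theorem 4.** *Under Assumption 1, for $t_d\le t\le T$,*

$$\frac1m\sum_{i\in U}\mathbb E\|w_t-w_t^i\|^2\le\delta^2:=\frac\tau n\Big(\frac{4LD}{\sqrt m}+\frac{2\beta D^2}m\Big)+\frac{4L^2\nu}n .$$

*Proof.* Let $\mathbb E_i$ integrate out $z_i$, and put $\Delta_i=I-\mathbb E_i$. These operators are commuting orthogonal projections on square-integrable random vectors. For functions $F,H$ of the sample and the algorithmic randomness,

$$\mathbb E\langle F-F^i,H-H^i\rangle=2\,\mathbb E\langle\Delta_iF,H\rangle. \tag{3.5}$$

Fix $t$, and define

$$G_j=\nabla\ell(w_t;z_j),\qquad X_t=\sum_{i\in U}\mathbb E\|w_t-w^i_t\|^2,\qquad Y=\sum_{i,j\in U,\ i\ne j}\mathbb E\|\Delta_iG_j\|^2 .$$

If index $j$ is drawn, then $\|w_t-w_t^i\|^2$ increases by at most

$$-2\alpha_t\langle G_j-G_j^i,w_t-w_t^i\rangle+\alpha_t^2\|G_j-G_j^i\|^2 .$$

For $j\ne i$, both gradients belong to the same convex $\beta$-smooth function. By cocoercivity and $\alpha_t\le1/\beta$, the expression is at most $-(\alpha_t/\beta)\|G_j-G_j^i\|^2$. For $j=i$, its last term is at most $4\alpha_t^2L^2$. Averaging over $j$, summing over $i\in U$ and applying (3.5), we obtain

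$$X_{t+1}-X_t\le-\frac{4\alpha_t}n\,\mathbb E\Big\langle\sum_{i\in U}\Delta_iG_i,\ w_t-w^*\Big\rangle-\frac{2\alpha_t}{\beta n}Y+\frac{4\alpha_t^2L^2m}n. \tag{3.6}$$

Since the projections commute, for $i\neq j$,

$$\mathbb E\langle\Delta_iG_i,\Delta_jG_j\rangle=\mathbb E\langle\Delta_jG_i,\Delta_iG_j\rangle\le\tfrac12\mathbb E\|\Delta_jG_i\|^2+\tfrac12\mathbb E\|\Delta_iG_j\|^2 .$$

Therefore

$$\mathbb E\Big\|\sum_{i\in U}\Delta_iG_i\Big\|^2\le mL^2+Y .$$

This is the product-space form of the classical second-moment bound for the Skorokhod integral.

As $\|w_t-w^*\|\le D$, the first two terms on the right of (3.6) are at most

$$\frac{\alpha_t}n\Big(4LD\sqrt m+4D\sqrt Y-\frac{2Y}\beta\Big)\le\frac{\alpha_t}n\big(4LD\sqrt m+2\beta D^2\big).$$

Summing from $X_{t_d}=0$ and dividing by $m$ proves the claim. ∎

Theorem 4 lets the unread examples act as a test set. It remains to show that SGD fits them, although they carry only a fraction $m/n$ of the empirical risk.

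**Theorem 5.** *Under Assumption 1, every hybrid method with a fixed unread set of size $m\ge1$ satisfies*

$$\mathcal E\le\frac{4LD}{\sqrt n}+\frac{2L^2\nu}\tau+\frac{4nD^2}{m\tau}+\frac{\beta D^2}m+\beta\delta^2 .$$

*Proof.* Define

$$B(w,w';z)=\ell(w;z)-\ell(w';z)-\langle\nabla\ell(w';z),w-w'\rangle\ge0,$$

$$q(w;z)=B(w,w^*;z)+\langle\nabla R(w^*),w-w^*\rangle .$$

Both summands of $q$ are nonnegative on $\Omega$, and $\mathbb E_zq(w;z)=R(w)-R(w^*)$. Since $B(\cdot,w^*;z)$ is nonnegative and $\beta$-smooth on $\mathbb R^d$,

$$\|\nabla\ell(w;z)-\nabla\ell(w^*;z)\|^2\le2\beta B(w,w^*;z). \tag{3.7}$$

Subscripts $S$ and $U$ denote averages over the corresponding examples. The symbol $\bar{\mathbb E}$ denotes expectation together with an average over the final phase, with weights $\alpha_t/\tau$. Let $\tilde w_t$ be a reference run of the final phase that starts at $w^*$ and uses the same sample and indices.

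*Step 1: both runs fit the whole sample.* We have

$$q_S(w)=R_S(w)-R_S(w^*)-\langle\nabla R_S(w^*)-\nabla R(w^*),w-w^*\rangle, \tag{3.8}$$

and $\mathbb E\|\nabla R_S(w^*)-\nabla R(w^*)\|\le L/\sqrt n$. By (2.1), both $\bar{\mathbb E}q_S(w_t)$ and $\bar{\mathbb E}q_S(\tilde w_t)$ are at most

$$\epsilon_0:=\frac{LD}{\sqrt n}+\frac{D^2+L^2\nu}{2\tau}.$$

*Step 2: the runs are close in Bregman divergence.* Let $g$ be the difference of their stochastic gradients at time $t$. Cocoercivity gives

$$\|w_{t+1}-\tilde w_{t+1}\|^2\le\|w_t-\tilde w_t\|^2-\alpha_t\langle g,w_t-\tilde w_t\rangle .$$

The inner product equals $B(w_t,\tilde w_t;z_{i_t})+B(\tilde w_t,w_t;z_{i_t})$. Summing gives $\bar{\mathbb E}B_S(w_t,\tilde w_t)\le D^2/\tau$. By nonnegativity, $B_U\le\frac nmB_S$.

*Step 3: the hybrid fits the unread examples.* Since $q-\ell$ is affine in $w$,

$$(q_U-q_S)(w_t)=(q_U-q_S)(\tilde w_t)+\langle\nabla(q_U-q_S)(\tilde w_t),w_t-\tilde w_t\rangle+(B_U-B_S)(w_t,\tilde w_t).$$

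The joint law of $(S,\tilde w_t)$ is invariant under permutations of $S$. In expectations involving only this pair, we may therefore treat $U$ as a uniformly random $m$-subset. Thus the first term on the right has mean zero. The variance bound for sampling without replacement and (3.7) give

$$\bar{\mathbb E}\|\nabla(q_U-q_S)(\tilde w_t)\|^2\le\frac{2\beta}m\bar{\mathbb E}q_S(\tilde w_t)\le\frac{2\beta\epsilon_0}m .$$

Bounding the second term by $D$ times this gradient norm, we obtain

$$\bar{\mathbb E}q_U(w_t)\le\epsilon_0+D\sqrt{\frac{2\beta\epsilon_0}m}+\frac{nD^2}{m\tau}\le2\epsilon_0+\frac{\beta D^2}{2m}+\frac{nD^2}{m\tau}. \tag{3.9}$$

*Step 4: passing to the true risk.* For $i\in U$, the iterate $w_t^i$ has the law of $w_t$ and is independent of $z_i$. Hence $\mathbb ER(w_t)-R(w^*)=\mathbb Eq(w_t^i;z_i)$. Smoothness and (3.7) imply

$$B(w_t^i,w^*;z_i)\le2B(w_t,w^*;z_i)+\beta\|w_t-w_t^i\|^2 .$$

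The other summand of $q$ is nonnegative and has the same expectation at $w_t^i$ and $w_t$. Averaging over $i$ and $t$, and using Theorem 4 and the convexity of $R$, gives

$$\mathcal E\le2\bar{\mathbb E}q_U(w_t)+\beta\delta^2 .$$

Substituting (3.9) and using $m\le n$ completes the proof. ∎

We now allow $U$ to be random.

**Corollary 6.** *If $\nu\le1+\tau/\sqrt n$, every hybrid method satisfies $\mathcal E\le C\Psi$ on every normalized problem. If $\nu\le1$, then for every law of $U$ the worst case over normalized problems and first phases is $\Theta(\Psi)$.*

*Proof.* We have

$$\frac n{m\tau}+\frac\tau{n\sqrt m}\ge2m^{-3/4},\qquad\text{with equality at }\tau=nm^{-1/4}. \tag{3.10}$$

The excess risk never exceeds one, so we may assume $m\ge16$. Then $1/m\le\Psi$. Conditionally on any $U$ with $|U|\ge m/2$, Theorem 5 and the bound on $\nu$ give excess risk at most $C\Psi$. The complementary event has probability at most $4/m$. The lower bound follows from Theorems 1 and 3. ∎

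The condition $\nu\le1+\tau/\sqrt n$ holds for every schedule with $\alpha_t\le1/\sqrt n$.

**Remark (Generalization error).** We have $\mathcal E-\epsilon_g=\mathbb E[R_S(\hat w)-R_S(w^*)]$. On a normalized problem, (2.1) and (3.8) place this difference in $[-\frac1{\sqrt n},\frac{1+\nu}{2\tau}]$. When $\tau\ge\sqrt n$, Corollary 6 therefore also describes $\epsilon_g$, up to an additive $O(n^{-1/2})$.

**Remark (SGD repairs overfitting).** Take Example 1 with $\rho=1$ and $\eta=\frac12$. At the switch, the expected training loss is at most $m/(4n)$, while the excess true risk is about $\frac14$. If $1\ll m\ll n$, the model has overfitted. By (3.10), a final phase with $\tau=nm^{-1/4}$ and small step-sizes reduces its excess risk to $O(n^{-1/2}+m^{-3/4})$.

## 4 Heavy-Ball First Phase

The first phases in Section 3.1 were chosen adversarially. We now show that momentum does equally badly. Fix $\mu\in(1/3,1)$.

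The first step is to build a polytope on which the iterate records the entire sequence of examples. For a word $\omega$ over $[N]$, let $\omega(j)$ be its $j$-th letter from the end. Let $\omega^{(j)}$ be the word obtained by deleting its last $j$ letters, or the empty word if it has at most $j$ letters. For a family of vectors indexed by words, write

$$(\mathcal Dv)_\omega=(1+\mu)v_{\omega^{(1)}}-\mu v_{\omega^{(2)}}-v_\omega .$$

Put $K=\lceil4/(3\mu-1)\rceil$ and $J=4K+1$. A word of length at most $t_d$ is *admissible* if no letter occurs three times within $J$ consecutive positions. Prefixes of admissible words are admissible.

**Lemma 7.** *There are $\gamma\in(0,1]$ and $C$, depending only on $\mu$, and vectors $v_\omega$ of norm at most $C$ with the following properties. For nonempty $\omega$, the first block of $v_\omega$ is $\frac15e_{\omega(1)}$. For the empty word it is $\frac15e_*$, where $*\notin[N]$. For distinct admissible $\omega,\omega'$ with $\omega$ nonempty,*

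$$\langle e_{\omega(1)}+(\mathcal Dv)_\omega,\ v_\omega-v_{\omega'}\rangle\ge\gamma, \tag{4.1}$$

*where $e_{\omega(1)}$ lies in the first block.*

*Proof.* See Appendix A. ∎

Let the momentum phase use a constant step-size $\alpha\in[n^{-1/2},1]$. Set

$$\kappa=\frac{\alpha\gamma(1-\mu)^2}8,\qquad t_0=\Big\lceil\frac{625}{\alpha\kappa}\Big\rceil\le Cn,\qquad t_1=t_d-t_0,\qquad\lambda_t=\frac{(t-t_1)_+}{t_0},$$

and suppose that $t_1\ge0$.

**Lemma 8.** *There are a tag $(\Omega_1,\Lambda,f)$ of diameter at most $C$ and an initial point in $\Omega_1$ with the following property. Run SGDEM on a product $\Omega_1\times\Omega_2$ with a loss $f(a;z)+g(\Lambda a,b;z)$, where the gradient of $g$ in its first argument has norm at most $\kappa$ on the domain. Suppose that the examples are distinct and the first $t_d$ draws form an admissible word. Let $V$ be the set of examples in the first $t_1$ draws.*

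*Then $\Lambda a_t=\lambda_te_V$ for all $t\le t_d$, and $a_{t_d}$ minimizes the empirical average of $f$.*

*Proof.* Let $V(\omega)$ be the set of the first $t_1$ letters of $\omega$. Define

$$\theta_\omega=\sum_{t_1<j\le|\omega|}e_{(V(\omega),j)},\qquad a_\omega=\alpha\big(v_\omega,\ \sqrt{\gamma/2}\,\theta_\omega\big).$$

Let $\Omega_1$ be the convex hull of the admissible $a_\omega$, and start at $a_\emptyset$. Let $f(a;z)$ be minus the $z$-th coordinate of the first block. Put

$$(\Lambda a)_V=\frac1{\alpha\sqrt{\gamma/2}\;t_0}\sum_{t_1<j\le t_d}a_{(V,j)} .$$

Then $\Lambda a_\omega=\lambda_{|\omega|}e_{V(\omega)}$. Since $50\le\alpha\sqrt{\gamma t_0/2}\le C$, we have $\|\Lambda\|\le\frac1{50}$ and the diameter is at most $C$. The other conditions of Definition 2 are immediate.

We show by induction that the $a$-block equals $a_\omega$ after drawing the word $\omega$. The projection acts separately on $\Omega_1$ and $\Omega_2$. Let $\bar a$ be the $a$-block just before the projection in the last step.

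With $t=|\omega|$, we have $(\mathcal D\theta)_\omega=\mu e_{(V,t-1)}-e_{(V,t)}$, where terms with time index at most $t_1$ are omitted. Its inner product with $\theta_\omega-\theta_{\omega'}$ is at least $-1$. The diameter of $\Sigma$ is $\sqrt2$. Hence, for each admissible $\omega'\ne\omega$, (4.1) gives

$$\langle\bar a-a_\omega,\ a_\omega-a_{\omega'}\rangle\ge\alpha^2\gamma-\alpha^2\gamma/2-\sqrt2\,\alpha\kappa\ge0 .$$

These are the optimality conditions for $a_\omega$ to be the projection of $\bar a$ onto $\Omega_1$.

Finally, the empirical average of $f$ at a generator equals $-\alpha/(5n)$ if its last letter belongs to $S$, and zero otherwise. The actual word attains the minimum. ∎

**Theorem 9.** *Let $\mu\in(1/3,1)$, $n\ge C$ and $Cn\le t_d\le n^{3/2}$. Let the momentum phase use a constant step-size $\alpha\in[n^{-1/2},1]$, and put $m=n(1-1/n)^{t_d}$. For every final phase with $\tau\ge\sqrt n$, there are a normalized problem and a data-independent initial point for which SGDEM satisfies (3.1). If also $\nu\le1$, the worst-case excess true risk of SGDEM is $\Theta(\Psi)$.*

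*Proof.* Given distinct examples, the first $t_d$ draws are inadmissible with probability at most $t_dJ^2/n^2$. For large $n$ and $N$, the hypotheses on the data in Lemma 8 thus hold with probability at least $0.9$. The expected number of indices unread at time $t_1$ is $m_1=n(1-1/n)^{t_1}$. Since $t_0\le Cn$, we have $m\le m_1\le Cm$.

*Proof of (3.1).* We copy the record into the parameter $u$ of Example 1. An extra scalar $s$ limits the total amount of copying, so that later motion of $a$ cannot erase the copy.

Let $\psi(v,s)$ be the squared distance to the convex cone $\{(v,s):\|v_+\|\le s\}$. It is convex and $2$-smooth, and equals $\frac12(\|v_+\|-s)_+^2$ for $s\ge0$. Use the loss

$$\ell(a,u,s;z)=f(a;z)+\kappa\,\psi(\Lambda a-u,s)+h(u;z)$$

on $\Omega_1\times\{u\ge0,\ \|u\|\le3\}\times[0,3]$, starting from $u=0$ and $s=0$. This loss is convex and $1$-smooth, has bounded gradients on the domain, and has the form required by Lemma 8.

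Put $g_t=\kappa(\|(\Lambda a_t-u_t)_+\|-s_t)_+$. The coupling term adds $\alpha_tg_t$ to $s$, and adds a nonnegative vector of norm $\alpha_tg_t$ to $u$. We have $0\le g_t\le\kappa$, with $g_t=0$ once $s_t\ge1$. Thus $s_t$ is nondecreasing, its increments are at most $\kappa/(1-\mu)$, and they decay geometrically after it reaches one. Consequently $s_t\le1+\kappa/(1-\mu)^2\le2$ throughout.

During the momentum phase, $u_t=\upsilon_te_V$ for a scalar $\upsilon_t$. With $\chi_t$ as in (3.2), the recursion for $\upsilon_t$ differs from that for $s_t$ only by the term $-\alpha\eta\chi_t\upsilon_t$ and by clipping. By induction, the difference of increments

$$d_t=(s_t-s_{t-1})-(\upsilon_t-\upsilon_{t-1})$$

satisfies $0\le d_{t+1}\le\mu d_t+2\alpha\eta\chi_t$. Indeed, $\upsilon_t\le s_t\le2$ rules out clipping from above. Clipping at zero raises the increment but leaves it nonpositive.

Moreover, $s_{t_d}\ge\frac18$. Otherwise $g_t\ge\kappa/4$ at each of the at least $t_0/3$ times $t<t_d$ with $\lambda_t\ge\frac12$. That would give $s_{t_d}\ge\alpha\kappa t_0/12>1$.

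In the final phase, $h$ multiplies each coordinate of $u$ by a number in $[0,1]$. Inductively $u_t\ge0$ and $\|u_t\|\le s_t$, so the projection never acts on $u$. Its $V$-coordinate decreases by at most $2\alpha_t\eta\chi_t$ at step $t$. Combining the two phases,

$$\hat u_V\ge\frac18-X,\qquad X=\frac{2\eta}{1-\mu}\sum_{t=t_1}^{T-1}\alpha_t\chi_t .$$

Since $\alpha t_0\le C\sqrt n\le C\tau$, we have $\mathbb EX\le C\eta\rho m_1\tau/n$. As in Theorem 1, choose either

* $\rho=1$ and $\eta=c\min\{1,n/(m_1\tau)\}$, or
* $\eta=\frac12$ and $\rho=1/(4\max\{m_1,1\})$.

In both cases $X\le\frac1{16}$ with probability at least $\frac34$. The excess risk is therefore at least $\eta\rho/512-o(1)$ with probability at least $0.65$. Together with the two-point bound, this proves (3.1).

*The case $\nu\le1$.* If $m_1<16$ or $\kappa\tau<1200$, then $m<16$ or $\tau\le C\sqrt n$, so (3.1) implies (3.4).

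Otherwise, use Example 2 with the tag of Lemma 8 and with $m_1$ in place of $m$. By Lemma 8 and Chebyshev's inequality, the hypotheses of Lemma 2 hold with probability at least $0.65$. This proves (3.4). Corollary 6 supplies the upper bound. ∎

For the standard constant step-size, the result takes the following form.

**Corollary 10.** *Let $\mu\in(1/3,1)$ and $n\ge C$. Run SGDEM with step-size $1/\sqrt n$ throughout, for $k$ epochs with momentum followed by $r\ge1$ epochs without it, where $C\le k\le\sqrt n$. Its worst-case excess true risk $\mathcal E^*$ over normalized problems and initial points satisfies*

$$c\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{e^k}r\Big)+\frac{e^k}n\Big\}\ \le\ \mathcal E^*\ \le\ C\Big[\frac1{\sqrt n}\Big(1+\frac{e^k}r\Big)+\frac{re^{k/2}}n\Big].$$

*The upper bound also holds for $0\le k<C$. In particular:*

1. *For $k\le\frac13\ln n$, the rate $O(n^{-1/2})$ requires $r=\Omega(e^k)$ and is attained with $r=\lceil e^k\rceil$.*
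2. *One can choose $r$ so that $\mathcal E^*\to0$ as $n\to\infty$ if and only if $\ln n-k\to\infty$.*

*Proof.* Here $m\asymp ne^{-k}$, $\tau=r\sqrt n$ and $\nu=\tau/\sqrt n$. Apply Theorem 9 and Corollary 6. For sufficiency in the second statement, use (3.10). ∎

For $k=0$, the upper bound is $O(n^{-1/2}+r/n)$. Uniform stability gives $O(r/\sqrt n)$ for the same algorithm.

## 5 Conclusions and Future Work

We determined how the worst-case true risk of a hybrid method depends on the switching time and on the length of the final phase. Plain SGD can repair any first phase that leaves a growing number of examples unread, and the required time is inversely proportional to their fraction. Projected momentum attains this worst case. Under sampling with replacement, the switch must come before $\ln n$ epochs.

The analysis requires convexity, a bounded domain and a final phase without added weight decay. The lower bounds use specially constructed domains of very high dimension. We proved that the term $\tau/(n\sqrt m)$ is necessary only when $\nu\le1$. It remains open whether a noisier final phase can reduce this term, and hence extend the optimal rate beyond $\frac13\ln n$ epochs of momentum. By (3.1), it cannot extend beyond $\frac12\ln n+O(1)$ epochs.

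## Appendix A. Proof of Lemma 7

Put $\omega(j)=*$ for $j>|\omega|$. We construct orthogonal blocks $v^0,\dots,v^J$. The *margin* of a block is its contribution to the left side of (4.1).

Fix distinct admissible $\omega,\omega'$ with $\omega$ nonempty. Let $l$ be the number of consecutive final symbols on which they agree, capped at $J$. We first show that block $l$ has a positive margin.

**Block $0$.** Let $v^0_\omega=\frac15e_{\omega(1)}$. The $\ell_1$-norm of $(\mathcal Dv^0)_\omega$ is at most $\frac45$. If $l=0$, the margin is therefore at least $\frac15(1-\frac45)=\frac1{25}$.

**Blocks $1\le j<J$.** Write $W_i=(\omega(i+1),\dots,\omega(i+j))$, and define $W_i'$ in the same way from $\omega'$. With $\xi=\mu/(1+\mu)$, let

$$v^j_\omega=e_{W_0}+\xi e_{W_1}.$$

Using $(1+\mu)\xi=\mu$, we find

$$(\mathcal Dv^j)_\omega=(e_{W_1}-e_{W_0})+\mu\xi(e_{W_1}-e_{W_3}).$$

If $l=j$, then $W_0=W_0'$ and $W_1\ne W_1'$. The margin is at least

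$$\xi\big(\mathbb 1(W_0\ne W_1)+\mu\xi\,\mathbb 1(W_3\ne W_1)\big).$$

If both indicators vanished, then $\omega(1)=\omega(2)=\omega(4)$, contrary to admissibility. The margin is thus at least $\mu\xi^2$.

**Block $J$.** Use one basis vector for each nonempty word, and put $e_\emptyset=0$. For $i\in\mathbb Z$, let $\varphi_i=(K-|i+1-K|)_+$, and define

$$v^J_\omega=\sum_{i\ge0}\varphi_i\,e_{\omega^{(i)}}.$$

Then

$$(\mathcal Dv^J)_\omega=\sum_{i=0}^{2K}\big((1+\mu)\varphi_{i-1}-\mu\varphi_{i-2}-\varphi_i\big)e_{\omega^{(i)}}.$$

Suppose that $l=J$. Both words have length at least $J$, since otherwise they would coincide. We claim that $\omega^{(i)}\ne\omega'^{(j)}$ whenever $0\le i,j\le2K$.

Equality with $i=j$ would give $\omega=\omega'$. If equality holds with $i<j$, put $p=j-i$. The common prefix and the common last $J$ letters then give

$$\omega(i+1)=\omega(i+1+p)=\omega(i+1+2p).$$

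Here $i+1+2p\le J$, which contradicts admissibility. The case $i>j$ is symmetric.

Hence $(\mathcal Dv^J)_\omega$ is orthogonal to $v^J_{\omega'}$, and the margin equals

$$\begin{aligned}
\sum_i\big((1+\mu)\varphi_{i-1}-\mu\varphi_{i-2}-\varphi_i\big)\varphi_i
&=\frac\mu2\sum_i(\varphi_i-\varphi_{i-2})^2-\frac{1+\mu}2\sum_i(\varphi_i-\varphi_{i-1})^2\\
&=\frac\mu2(8K-6)-(1+\mu)K\\
&=(3\mu-1)K-3\mu\ \ge\ 1 .
\end{aligned}$$

This is the step that requires $\mu>1/3$.

**Combining the blocks.** For $j<J$, block $j$ depends only on the last $j+1$ symbols. Every block $j<l$ therefore has margin zero. Block $l$ has margin at least $\gamma_0=\min\{\frac1{25},\mu\xi^2\}$. All blocks have norms bounded in terms of $\mu$, so every margin is at least $-C_0$ for some $C_0\ge1$ depending only on $\mu$.

Choose $\varepsilon>0$ with $\varepsilon^2=\gamma_0/(2JC_0)$, and set

$$v_\omega=(v^0_\omega,\ \varepsilon v^1_\omega,\ \dots,\ \varepsilon^Jv^J_\omega).$$

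The total margin is at least $\varepsilon^{2l}(\gamma_0-JC_0\varepsilon^2)\ge\varepsilon^{2J}\gamma_0/2$. Taking this last number as $\gamma$ proves the lemma. ∎
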